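# Edgeworth Expansions of Every Order for Balance in Signed Networks without Non-Degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proportion of balanced triangles measures how closely a signed network follows balance theory. Chen, Wang and Tang obtained a one-term Edgeworth expansion for its studentized estimator under a signed graphon model. Their theorem needs a non-degeneracy condition, which fails when signs are independent and when negative edges are rare. We modify the studentization and prove expansions of every order with no condition of non-degeneracy, positivity or sign asymmetry. The constants do not depend on the graphon. In the setting of the earlier theorem, the error after $k$ terms is $O(n^{-(k+1)/2})$. We also construct confidence intervals whose coverage error is below any prescribed power of $n$, uniformly over all sign graphons. For polynomially sparse networks with regular sign probabilities, we obtain expansions without artificial smoothing.

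## 1 Introduction

### 1.1 Motivation and Overview

A signed network records whether each tie is friendly or hostile. A triangle is *balanced* if the product of its signs is positive, and balance theory predicts that such triangles predominate. A natural target of inference is therefore the probability $w$ that a triangle is balanced.

Chen, Wang and Tang (2024), henceforth CWT, studied $w$ in a graphon model with $n$ nodes, edge probabilities $\rho F$ and negative-sign probabilities $sG$. Their Theorem 3.1 approximates the law of a studentized, slightly perturbed estimator with error of order
$$n^{-1}\rho^{-3/2}(1+s\log n)\log^{3/2}n+n^{-1}(s\rho)^{-1/2}.$$
It assumes that (a) $F$ and $G$ are bounded away from zero; (b) the standard deviation $\xi_1$ of the first Hoeffding projection is bounded away from zero; and (c) $sG<1/2$ and $\rho^3s^2\succeq n^{-2}\log^8n$.

Condition (b) excludes two cases of direct interest. Under the balance-free model with independent signs, $\xi_1=0$, and their statistic is not asymptotically standard normal (Theorem 3.5). Also, $\xi_1=O(s)$ under (a), so (b) cannot hold when $s\to0$ (Proposition 2.1).

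This paper removes all three conditions and raises the order of the approximation.

1. For every signed graphon and every $k$, a $k$-term expansion holds with error $O(\varepsilon^{k+1})$, for an explicit scale $\varepsilon$. Data-driven confidence intervals have the same accuracy.
2. Under (a)–(c), $\varepsilon\asymp n^{-1/2}$. For $\rho\ge n^{-2/3}$ and triangle density of order $\rho^3$, one choice of perturbation makes $\varepsilon$ polynomially small for all sign graphons at once.
3. For independent signs, including fair signs, $\varepsilon$ can be taken to be the inverse square root of the effective sample size.
4. For polynomially sparse networks with regular sign probabilities, the perturbation can be omitted at the cost of one explicit error term.

Our statistic differs from that of CWT in two ways. Its variance estimator counts each intersecting pair of triangles once. Its perturbation enters the denominator and is somewhat larger: in their setting it has relative size $n^{-1/2+\eta}$, for any small $\eta>0$, instead of $n^{-1/2}\log^{1/2}n$.

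### 1.2 Related Works

Zhang and Xia (2022) established one-term expansions for studentized network moments and discovered that edge noise can replace Cramér's condition. Shao et al. (2022) treated two-sample problems with an artificial Gaussian perturbation, a device also found in Lahiri (1993). Shang, Zhang and Tang (2026) extended balance inference to dynamic networks. For one snapshot, their error is $n^{-1}\rho^{-3/2}$ up to logarithms. All these expansions assume non-degeneracy.

The results we know for degenerate subgraph counts are first-order. Chatterjee et al. (2025) proved asymptotic normality throughout the sparse range. Chatterjee, Dan and Bhattacharya (2024) studied dense graphons, where limits can be non-Gaussian. Le Minh (2026) characterized when Gaussian inference for exchangeable arrays is uniformly valid. Shao et al. (2022) and Du, Zhang and Zhou (2024) restored normality by using incomplete U-statistics, and our perturbation has a similar role in dense degenerate cases.

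Several of our tools are borrowed. Summing over dependent pairs is the usual variance estimator under local dependence; see Cai, Shao and Zhang (2026). Higher-order Stein identities appear in Barbour (1986), Rinott and Rotar (2003), and Liu and Austern (2023). The differential equation for the characteristic function follows Tikhomirov (1980). The cumulant method follows Janson (1988), and repeated correction of quantiles follows Hall (1983) and Withers (1983). Section F adapts the conditioning argument of Bickel, Götze and van Zwet (1986). The ingredients specific to this paper are a moment bound in terms of the true variance and a Stein recursion that closes on observable statistics.

**Notation.** We write $a\preceq b$ or $a=O(b)$ if $|a|\le Cb$, and $a\asymp b$ if both $a\preceq b$ and $b\preceq a$. Constants may depend on fixed exponents, patterns and polynomials, and on constants in the hypotheses. They never depend on $n,\rho,s,F,G$ or $\lambda$. The standard normal distribution function and density are $\Phi$ and $\phi$. The distribution function of $T$ is $\mathcal F_T$, and $\|\cdot\|_q$ is the $L^q$ norm.

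## 2 Methodology

### 2.1 Graphon Model for Signed Networks

We use the model of CWT. Let $n\ge6$ and $\rho,s\in(0,1]$, and let $F,G:[0,1]^2\to[0,1]$ be symmetric and measurable. All of these may vary with $n$. Draw $X=(X_1,\dots,X_n)$ with independent uniform entries. Given $X$, the variables $A_{ij}=A_{ji}\in\{-1,0,1\}$, $i<j$, are independent, with
$$\Pr(A_{ij}\ne0\mid X)=\rho F(X_i,X_j),\qquad \Pr(A_{ij}=-1\mid X,A_{ij}\neq0)=sG(X_i,X_j).$$
Taking $s=1$ allows every sign mechanism.

### 2.2 Population Parameters and Inference Procedure

For a three-element set $\tau$ of nodes, let $h_\tau$ and $h^+_\tau$ indicate that it spans a triangle and a balanced triangle, respectively. Put $\widehat N=\sum_\tau h_\tau$ and assume $N=\mathbb E\widehat N>0$. Define
$$w=\frac{\mathbb Eh_\tau^+}{\mathbb Eh_\tau},\qquad \widehat w=\frac{\sum_\tau h^+_\tau}{\widehat N},\qquad \psi_\tau=h^+_\tau-wh_\tau,\qquad\widehat\psi_\tau=h^+_\tau-\widehat wh_\tau .$$
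The quantity in condition (b) is $\xi_1=\|\mathbb E(\psi_{123}\mid X_1)\|_2/\mathbb Eh_{123}$.

Write $\tau\sim\tau'$ if the two triples intersect, including when they are equal. The variance of the linearized estimator and its estimate are
$$\sigma^2=N^{-2}\sum_{\tau\sim\tau'}\mathbb E\psi_\tau\psi_{\tau'},\qquad \widehat\sigma^2=\widehat N^{-2}\sum_{\tau\sim\tau'}\widehat\psi_\tau\widehat\psi_{\tau'},$$
with sums over ordered pairs. The estimator $\widehat S_n^2$ of CWT is the second sum with the extra weight $|\tau\cap\tau'|$.

Let $\lambda\ge0$ be deterministic and let $\zeta\sim N(0,1)$ be independent of the network. We study
$$T=\frac{\widehat w-w+\lambda\zeta}{\widehat\omega},\qquad \widehat\omega^2=\widehat\sigma^2+\lambda^2,\qquad\omega^2=\sigma^2+\lambda^2 ,$$
and assume $\omega>0$. All statistics are set to zero if $\widehat N=0$ or $\widehat\omega^2\le0$. Finally, put
$$D=1+n\rho^2,\qquad L=D+sn^2\rho^3,\qquad m=\frac{sN}{L},\qquad \varepsilon=\frac{L}{N\omega}=\frac{s}{m\omega}.\tag{1}$$
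Here $L$ measures the largest influence of a node on $\sum_\tau\psi_\tau$, and $m\le n$ is an effective sample size. If $N\asymp(n\rho)^3$, then $m\asymp\min\{n,\ sn^2\rho,\ s(n\rho)^3\}$.

Some secondary results use the following regularity condition, with fixed $c_0>0$. It permits $\xi_1=0$.

**(R)** $F\ge c_0$, $G\ge c_0$ and $sG\le 1/2-c_0$.

**Proposition 2.1.**

1. For every graphon, $\xi_1^2/n\preceq\sigma^2\preceq s^2/m$.
2. If $F\ge c_0$, then $\xi_1\preceq s$.
3. Under (R), $\sigma^2\succeq sD/N$ and $\varepsilon^2\preceq L^2/(sND)\preceq m^{-1}+\rho s$.

## 3 Theoretical Results

The main theorem restricts only the tuning parameter. For a fixed $\eta\in(0,1/2)$, we require
$$\omega\varepsilon^{1-\eta}\le\lambda\le s/\sqrt m.\tag{2}$$
The first correction involves $u=\lambda/\omega$ and
$$a=\sum_{\substack{\tau\sim\tau',\ \tau\sim\tau''\\ \tau'\sim\tau''}}\frac{\mathbb E\psi_\tau\psi_{\tau'}\psi_{\tau''}}{(N\omega)^3},\qquad
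b=\sum_{\substack{\tau\sim\tau',\ \tau\sim\tau''\\ \tau'\not\sim\tau''}}\frac{\mathbb E\psi_\tau\psi_{\tau'}\psi_{\tau''}}{(N\omega)^3},\qquad
c=\sum_{\tau\sim\tau'}\frac{\mathbb E\psi_\tau h_{\tau'}}{N^2\omega}.$$
Define
$$p(x)=\frac a6(2x^2+1)+\frac b2(x^2+1)-c\{(1-u^2)x^2-u^2\}.$$

**Theorem 3.1.** Fix $k\ge1$. For every signed graphon and every $\lambda$ satisfying (2), there are polynomials $p_1,\dots,p_k$ such that
$$\Big\|\mathcal F_T-\Phi-\phi\sum_{j=1}^kp_j\Big\|_\infty\le C\varepsilon^{k+1}.$$
Their degrees are bounded in terms of $k$, and the coefficients of $p_j$ are bounded by $C\varepsilon^j$. Moreover,
$$\|\mathcal F_T-\Phi-\phi p\|_\infty\le C\varepsilon^2 .$$
The constant $C$ depends only on $k$ and $\eta$.

For inference, define $\widehat a,\widehat b,\widehat c$ by dropping the expectations and replacing $\psi,N,\omega$ with $\widehat\psi,\widehat N,\widehat\omega$. Let $\widehat p$ be the resulting polynomial, with $U=\lambda/\widehat\omega$ in place of $u$.

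**Theorem 3.2.** Assume (2).

1. For every fixed $K$ and all $y\ge1$,
$$\Pr\big(\|\mathcal F_T-\Phi-\phi\widehat p\|_\infty>y\varepsilon^2\big)\preceq y^{-K}+\varepsilon^K.$$
2. For each $k$ there is a polynomial $\widehat q_k$, computed from the network and $\lambda$ alone, such that for every fixed $x$,
$$\Pr\{T\le x+\widehat q_k(x)\}=\Phi(x)+O(\varepsilon^{k+1}).$$
Here $\widehat q_1=-\widehat p$, and Sections C and D give a finite recursion for $\widehat q_k$.

**Corollary 3.3.** Assume (2), fix $\alpha\in(0,1)$, and let $x=\Phi^{-1}(1-\alpha/2)$. The interval
$$\big[\widehat w+\lambda\zeta-\widehat\omega\{x+\widehat q_k(x)\},\ \ \widehat w+\lambda\zeta+\widehat\omega\{x-\widehat q_k(-x)\}\big)$$
covers $w$ with probability $1-\alpha+O(\varepsilon^{k+1})$. As $\varepsilon\to0$, its length is $2x\omega\{1+O_p(\varepsilon)\}$.

**Corollary 3.4.** Let $\lambda\asymp sm^{-1+\eta}$. Then (2) holds for large $m$, and $\varepsilon\preceq m^{-\eta}$. In particular:

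1. Suppose $N\succeq(n\rho)^3$ and $\rho\ge n^{-2/3}$, and take $s=1$, $\lambda=n^{-1+\eta}$. The expansion and coverage errors are $O(n^{-\eta(k+1)})$, uniformly over all $G$.
2. Under conditions (a)–(c) of CWT, these errors are $O(n^{-(k+1)/2})$, and $\omega/\sigma\to1$.
3. Under (R) and $\xi_1\succeq s$, they are $O(m^{-(k+1)/2})$, and $\omega/\sigma\to1$ as $m\to\infty$.

Part 2 with $k=1$ already removes the factor $\rho^{-3/2}$ and all logarithms from the earlier bound. Part 3 allows $s\to0$, and for fixed $s$ it requires only $n\rho\to\infty$. The next theorem gives the same rate for independent signs.

**Theorem 3.5.** Suppose $G\equiv1$, $s\le1/2$ and $N\succeq(n\rho)^3$. Then Theorems 3.1–3.2 and Corollary 3.3 hold with $\varepsilon$ replaced by $m^{-1/2}$, including in (2). In contrast, as $m\to\infty$, every subsequential limit law of $(\widehat w-w)/\widehat S_n$ has second moment at most $1/2$.

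In sparse networks the signs themselves provide smoothing.

**Theorem 3.6.** Assume (R), $m\ge n^\eta$ and $\rho s\le n^{-\eta}$, and take $\lambda=0$. Then Theorem 3.1, Theorem 3.2(2) and Corollary 3.3 hold without (2), with an additional error of order
$$n^\eta\frac{D}{N\sigma}\preceq n^\eta\big\{(sn^2\rho)^{-1/2}+(sn^3\rho^3)^{-1/2}\big\}.$$

If $\sigma\asymp n^{-1/2}$, the additional error is $n^\eta(n^{-3/2}\rho^{-1}+n^{-5/2}\rho^{-3})$. For $\rho\ge n^{-2/3}$, this is smaller than the bound CWT obtain with a perturbation.

In Corollary 3.4(1), the perturbation affects the length to first order only if $\sigma\preceq n^{-1+\eta}$. When $w$ is bounded away from $1/2$, such a floor is necessary up to the factor $n^\eta$.

**Proposition 3.7.** Suppose a possibly randomized interval $I$ has coverage at least $1-\alpha$ for all signed graphons with a given law of the unsigned network. Then, under each of them,
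$$\Pr\{\operatorname{length}(I)\ge\alpha|w-1/2|/n\}\ge1-3\alpha .$$

**Remark 3.8.** The proofs of Theorems 3.1–3.2 use $s$ only through inequality (3) below. They therefore cover nearly perfect balance, where two latent camps determine the signs up to errors of probability at most $s$. With $s=1$, they also apply to the proportion of any one triangle type.

## 4 Discussions

Higher-order inference for balance does not require knowing whether nodes, edges or triangles dominate the variance. Some limitations remain. The parameter $\lambda$ is deterministic, so outside Corollary 3.4(1)–(2) its choice needs rough knowledge of $s$ and $m$. The constants and the cost of computing $\widehat q_k$ grow with $k$, and we have not studied numerical performance. Theorem 3.5 gives tests of a specified value of $w$, such as $1/2$. It does not cover a baseline estimated from the same network.

---

# Supplemental Material

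## A Proof Sketch of the Main Lemma and Theorems

Section B shows that sums over connected configurations of triangles have the moments of averages of $\varepsilon^{-2}$ independent observations. The bounds use the true variance, so no Hoeffding component needs to dominate.

Section C derives a Stein identity by deleting a random set of nodes. Iterating it gives both the decay of the characteristic function and its expansion. Each coefficient turns out to be the expectation of an observable polynomial. Section D uses this fact to cancel the coefficients one order at a time.

The standard tools we use are stated in Section H.

## B Proof of Proposition 2.1 and the Main Lemma

### B.1 Preliminary Bounds

Given $X$ and $h_\tau=1$, the triangle is unbalanced with probability at most $3s$. Hence $1-w\le3s$, and
$$|\psi_\tau|\le h_\tau,\qquad \mathbb E\big(|\psi_\tau|\ \big|\ X,|A|\big)\le6sh_\tau.\tag{3}$$

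Let $\mathcal S_B$ be the $\sigma$-field generated by the $X_i$ and $A_{ij}$ with $i,j\in B$. Let $f$ be either $\psi$ or $\gamma h$, where $0\le\gamma\preceq s$. If $\tau$ meets $B$ and has $j$ nodes outside $B$, then
$$n^j\,\mathbb E(|f_\tau|\mid\mathcal S_B)\preceq L.\tag{4}$$
Indeed, the left side is $O(1)$, $O(n\rho^2)$ and $O(sn^2\rho^3)$ for $j=0,1,2$.

Put $g_l=\mathbb E(f_{123}\mid\mathcal S_{\{1,\dots,l\}})$ for $l=1,2,3$. If $|\tau\cap\tau'|=l$, conditional independence gives $\mathbb Ef_\tau f_{\tau'}=\mathbb Eg_l^2$. Applying (4) with $B=\tau$ yields
$$n^{6-l}\,\mathbb Eg_l^2\preceq Ln^3\,\mathbb E|f_\tau|.\tag{5}$$
For $f=\psi$, we also have
$$N^2\sigma^2=\binom n3\sum_{l=1}^3\binom3l\binom{n-3}{3-l}\mathbb Eg_l^2\asymp\sum_{l=1}^3n^{6-l}\,\mathbb Eg_l^2.\tag{6}$$

### B.2 Proof of Proposition 2.1

The term $l=1$ in (6) gives the lower bound in part 1. By (3), (5) and (6), $N^2\sigma^2\preceq sNL$, which is the upper bound. Part 2 follows from (3).

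Under (R), $w(1-w)\succeq s$, so $n^3\mathbb Eg_3^2=n^3w(1-w)\mathbb Eh_\tau\succeq sN$. The values of $g_2$ at $A_{12}=1$ and $A_{12}=-1$ differ by $\mathbb E(A_{13}A_{23}\mid X_1,X_2)\ge4c_0^4\rho^2$. Each of these two outcomes has conditional probability at least $c_0^2\rho s$. Thus $\mathbb Eg_2^2\succeq s\rho^5$, and (6) gives $N^2\sigma^2\succeq sND$. Finally,
$$\frac{L^2}{sND}\preceq\frac{D}{sN}+\frac{sn^4\rho^6}{Nn\rho^2}\preceq\frac1m+\rho s.\qquad\square$$

### B.3 The Main Lemma

From now on, assume $\lambda\le s/\sqrt m$ and $\varepsilon\le1$. Both follow from (2). Put $\Sigma=N\omega$ and $\gamma=\omega/\varepsilon$. Proposition 2.1 gives $\omega\preceq s/\sqrt m$, so
$$n\varepsilon^2\succeq m\varepsilon^2\succeq1,\qquad\gamma\preceq s.\tag{7}$$

A sequence $(\tau_1,\dots,\tau_r)$ of triples, with repetitions allowed, is *connected* if its intersection graph is connected. A *pattern* $H$ is an orbit of connected sequences under relabelling of nodes, together with a colour, 0 or 1, for each position. Let $r_0,r_1$ count the colours, and let $v(H)$ count the nodes. Define
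$$|H|=r_1+2r_0,\qquad \operatorname{ord}H=\max(|H|-2,0).$$
Let $Y_H$ be the sum, over all sequences of pattern $H$ in $\{1,\dots,n\}$, of
$$\prod_{j\text{ of colour }1}\frac{\psi_{\tau_j}}{N\omega}\prod_{j\text{ of colour }0}\frac{h_{\tau_j}}N=\varepsilon^{r_0}\Sigma^{-r}\prod_{j=1}^rf_j,\tag{8}$$
where $f_j$ is $\psi_{\tau_j}$ or $\gamma h_{\tau_j}$. Let $\mu(H)$ be the mean of one summand.

The patterns of length one are denoted by 0 and 1. Thus $Y_0=\widehat N/N$ and $Y_1=\sum_\tau\psi_\tau/\Sigma$. For a set $J$ of nodes, let $\Delta_H^J$ be the part of $Y_H$ from sequences that meet $J$.

**Lemma B.1.** For every pattern $H$ and every $q\ge1$:

1. $n^{v(H)}|\mu(H)|\preceq\varepsilon^{|H|-2}$.
2. $\|Y_H-\mathbb EY_H\|_q\preceq\varepsilon^{|H|-1}$ and $\|Y_H\|_q\preceq\varepsilon^{\operatorname{ord}H}$.
3. If $J$ contains each node with probability $\pi\le\varepsilon^2$, independently of everything else, then $\|\Delta_H^J\|_q\preceq\varepsilon^{|H|}$.

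**Proof of (1).** By (8), with $v=v(H)$, the claim is
$$n^v\Big|\mathbb E\prod_{j=1}^rf_j\Big|\preceq\Sigma^r\varepsilon^{r-2}.\tag{9}$$
The right side equals $\Sigma^2L^{r-2}$. For $r=1$, use $\mathbb E\psi_\tau=0$ and $\gamma N=\Sigma/\varepsilon$.

Let $r\ge2$. Both kernels satisfy
$$n^{6-l}\,\mathbb Eg_l^2\preceq\Sigma^2.\tag{10}$$
For $\psi$ this follows from (6). For $\gamma h$ it follows from (5), since $L\gamma N=\Sigma^2$.

Choose a spanning tree of the intersection graph, and number the positions so that 1 and 2 are leaves. For $i=1,2$, put
$$B_i=\tau_i\cap\bigcup_{j\ne i}\tau_j,\qquad \bar f_i=n^{3-|B_i|}\,\mathbb E(f_i\mid\mathcal S_{B_i}).$$
Since $\tau_1\cap\tau_2\subset B_1\cap B_2$, the set $B=B_i\cup\bigcup_{j\ge3}\tau_j$ is the same for $i=1$ and $i=2$. Condition on $\mathcal S_B$, which integrates out the nodes belonging only to $\tau_1$ or only to $\tau_2$. This gives
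$$n^v\Big|\mathbb E\prod_jf_j\Big|\le n^{|B|}\,\mathbb E\Big[|\bar f_1\bar f_2|\prod_{j\ge3}|f_j|\Big]\le\frac12\sum_{i=1}^2n^{|B|}\,\mathbb E\Big[\bar f_i^2\prod_{j\ge3}|f_j|\Big].$$

Fix $i$. The tree remains connected when the other leaf is removed. Hence $\tau_3,\dots,\tau_r$ can be ordered so that each meets $B_i$ or an earlier triple. Apply (4) to them from last to first. The $i$th term is then $O(L^{r-2}n^{|B_i|}\mathbb E\bar f_i^2)$, which is $O(L^{r-2}\Sigma^2)$ by (10).

**Proof of (2).** Expand the $j$th cumulant of $Y_H$ into joint cumulants of summands. Such a term vanishes unless the $j$ sequences together are connected. There are boundedly many orbits of connected $j$-tuples, and an orbit on $v$ nodes has at most $n^v$ members.

Write each joint cumulant as a combination of products of moments, and factor each moment over its connected components. Each product has the form $\mu(H_1)\cdots\mu(H_d)$ with $\sum_i|H_i|=j|H|$. The node sets of these components form a connected family, so $v\le\sum_iv(H_i)-(d-1)$. By part 1 and (7), the contribution is
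$$O\big(n^{-(d-1)}\varepsilon^{j|H|-2d}\big)=O(\varepsilon^{j|H|-2}).$$
A central moment of even order $q$ is a sum of products of at most $q/2$ cumulants. It is therefore $O(\varepsilon^{q|H|-q})$. The second bound follows from part 1 and $\mathbb EY_1=0$.

**Proof of (3).** Repeat the same expansion, with each summand multiplied by the indicator that it meets $J$. Summands on disjoint node sets are still independent, and each product of moments gains a factor $O(\pi)$. So the $j$th cumulant is $O(\varepsilon^{j|H|})$ for every $j\ge1$. $\square$

## C Proof of Theorem 3.1

Lemma B.1 gives $a,b,c=O(\varepsilon)$. The theorems are therefore trivial if $\varepsilon$ exceeds a fixed constant, and we assume it is small. Put $\delta=\eta/8$, $t_0=\varepsilon^{-1+\delta}$, $z=\mathrm it$ and $\bar t=1+|t|$.

### C.1 A Stein Identity

Let $Y$ be a finite vector of variables $Y_H$. For a multi-index $\alpha=(\alpha_H)$, define
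$$\Gamma_\alpha=\sum_\tau\frac{\psi_\tau}{\Sigma}\prod_H(\Delta_H^\tau)^{\alpha_H}.$$
Expanding the product gives a sum over a relabelling-invariant set of connected sequences. Hence $\Gamma_\alpha$ is a sum of variables $Y_{H'}$ with $|H'|=1+\sum_H\alpha_H|H|$. The list of patterns $H'$ does not depend on $n$.

**Lemma C.1.** Let $g(y,\zeta)$ be smooth in $y$, with derivatives of each order $j\le M$ bounded by $C\bar t^{\,j}(1+|y|+|\zeta|)^C$. Then, with all functions evaluated at $(Y,\zeta)$,
$$\mathbb E[Y_1g]=\sum_{1\le|\alpha|<M}\frac{(-1)^{|\alpha|+1}}{\alpha!}\mathbb E[\Gamma_\alpha\partial^\alpha g]+O\big(\varepsilon^{-6}(\varepsilon\bar t)^M\big).$$

**Proof.** Take $J$ as in Lemma B.1(3), and put $S_J=\sum_{\tau\subset J}\psi_\tau/\Sigma$. Given $J$, this sum has mean zero and is independent of $(Y-\Delta^J,\zeta)$. Thus $\mathbb E[S_Jg(Y-\Delta^J,\zeta)]=0$.

Also $\|S_J\|_2\le1$, because all covariances in (6) are nonnegative. Taylor's formula, Hölder's inequality and Lemma B.1 now give
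$$\sum_{|\alpha|<M}\frac{(-1)^{|\alpha|}}{\alpha!}\mathbb E\big[S_J(\Delta^J)^\alpha\partial^\alpha g\big]=O\big((\varepsilon\bar t)^M\big),\qquad0\le\pi\le\varepsilon^2.$$
The left side is a polynomial in $\pi$ of bounded degree, since each summand involves boundedly many membership indicators. By equivalence of norms on such polynomials, its coefficient of $\pi^3$ is $O(\varepsilon^{-6}(\varepsilon\bar t)^M)$.

To identify this coefficient, divide by $\pi^3$ and let $\pi\downarrow0$ with $n$ fixed. Only sets $J$ with exactly three elements contribute. The coefficient is therefore $\sum_{|\alpha|<M}(-1)^{|\alpha|}\mathbb E[\Gamma_\alpha\partial^\alpha g]/\alpha!$, whose first term is $\mathbb E[Y_1g]$. $\square$

### C.2 Studentized Polynomials

A subscript $ij$ denotes the sum over the three patterns of length two with colours $i,j$. The ratio $\Omega=\widehat\omega/\omega$ satisfies
$$\Omega^2=u^2+\frac{Y_{11}}{Y_0^2}-\frac{2Y_1Y_{10}}{Y_0^3}+\frac{Y_1^2Y_{00}}{Y_0^4}.\tag{11}$$
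We have $\mathbb EY_0=1$ and $\mathbb EY_{11}=1-u^2$. By Lemma B.1, both $Y_0-1$ and $(\Omega^2-1)\mathbf 1\{|Y_0-1|\le1/2\}$ are $O(\varepsilon)$ in every $L^q$. Hence
$$\mathcal B=\{|Y_0-1|\le1/2,\ |\Omega^2-1|\le1/2\}$$
has probability $1-O(\varepsilon^K)$ for every $K$. Write $\mathbb E^*$ for expectation conditional on $\mathcal B$.

On $\mathcal B$, put $R_H=Y_H/(Y_0^r\Omega^{r_1})$. This replaces $N,\omega$ by $\widehat N,\widehat\omega$ on the left of (8). With $Z=R_1$, we have $T=Z+U\zeta$.

For $r\ge2$, let $\widehat R_H$ be the observable statistic obtained by also replacing $\psi$ with $\widehat\psi$. Then $\widehat R_{11}=1-U^2$, and
$$\widehat R_H=\sum_I(-Z)^{|I|}R_{H_I},\qquad R_H=\sum_IZ^{|I|}\widehat R_{H_I}.\tag{12}$$
Here $I$ runs over sets of positions of colour 1, and $H_I$ recolours them 0. Note that $\operatorname{ord}H_I=\operatorname{ord}H+|I|$.

Give $\widehat R_H$ the order $\operatorname{ord}H$, give $U,Z,\zeta$ order zero, and let orders add in products. Let $\mathcal O_j$ be the span of monomials in $U$ and the $\widehat R_H$ of order at least $j$. Put $\mathcal A_j=\mathcal O_j[Z,\zeta]$, and $\mathcal A_j=\mathcal A_0$ for $j<0$. All coefficients are numbers independent of $n$ and of the model. Lemma B.1 and (12) imply
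$$\mathbb E^*|P|^q\preceq\varepsilon^{jq},\qquad P\in\mathcal A_j.\tag{13}$$
Write $\langle P\rangle=\mathbb E^*[Pe^{zT}]$.

**Lemma C.2.** For $P\in\mathcal A_j$ and any $K$, there are finitely many $P_i\in\mathcal A_{j+\max(1,i-1)}$ such that, for $|t|\le t_0$,
$$\langle ZP\rangle=\langle(1-U^2)(\partial_ZP+zP)\rangle+\sum_{i\ge0}z^i\langle P_i\rangle+O(\varepsilon^K),\tag{14}$$
$$\langle\zeta P\rangle=\langle\partial_\zeta P+zUP\rangle.\tag{15}$$

**Proof.** Identity (15) is Gaussian integration by parts.

For (14), regard all quantities as functions of the coordinates $Y_H$ and $\zeta$, through (11) and (12). Let $\nabla_H=Y_0^r\Omega^{r_1}\partial/\partial Y_H$. Then $\nabla_H\log Y_0=\mathbf 1\{H=0\}$, and
$$\nabla_1\log\Omega=-R_{10}+ZR_{00},\qquad\nabla_0\log\Omega=-R_{11}+3ZR_{10}-2Z^2R_{00}.\tag{16}$$
For patterns coloured $11$, $10$ and $00$, $\nabla_H\log\Omega$ equals $1/2$, $-Z$ and $Z^2/2$, respectively. For all remaining patterns it is zero. Moreover,
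$$\nabla_HU=-U\nabla_H\log\Omega,\qquad \nabla_HR_{H'}=\mathbf 1\{H=H'\}-R_{H'}\big(r'\nabla_H\log Y_0+r_1'\nabla_H\log\Omega\big).$$
With (12), these formulas give
$$\nabla_H\mathcal A_j\subset\mathcal A_{j-\operatorname{ord}H},\qquad\nabla_1P-\partial_ZP\in\mathcal A_{j+1}.\tag{17}$$

Fix a smooth function $\chi$ that equals one on $[1/3,2]$ and vanishes outside $[1/4,3]$. Apply Lemma C.1 to
$$g=\chi(Y_0)\chi(\Omega^2)\,Y_0^{-1}\Omega^{-1}Pe^{zT}.$$
Since $\varepsilon\bar t\le2\varepsilon^\delta$, the remainder is $O(\varepsilon^K)$ for large $M$. The contributions from $\mathcal B^c$ are also $O(\varepsilon^K)$, by Cauchy–Schwarz.

On $\mathcal B$ we have $Y_1g=ZPe^{zT}$. The derivative $\partial^\alpha g$ carries exactly the powers of $Y_0$ and $\Omega$ that turn each $Y_{H'}$ in $\Gamma_\alpha$ into $R_{H'}$. Thus $e^{-zT}\Gamma_\alpha\partial^\alpha g$ is a polynomial in $z$ of degree at most $|\alpha|$. By (17), its coefficients have order at least
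$$j+\sum_H\alpha_H(|H|-\operatorname{ord}H)-1=j+\sum_H\alpha_H\min(|H|,2)-1.$$
This is at least $j+\max(1,|\alpha|-1)$, except for the single derivative in $Y_1$. That term equals $R_{11}(\partial_ZP+zP)$ modulo $\mathcal A_{j+1}+z\mathcal A_{j+1}$. Since $R_{11}=1-U^2$ modulo $\mathcal A_1$, (14) follows. $\square$

Adding (14) for $P$ to (15) for $UP$ gives
$$\langle(T-z)P\rangle=\langle\mathcal DP\rangle+\sum_iz^i\langle P_i\rangle+O(\varepsilon^K),\qquad\mathcal D=(1-U^2)\partial_Z+U\partial_\zeta.\tag{18}$$

**Lemma C.3.** For $P\in\mathcal A_j$ and every $K$, $|\langle P\rangle|\preceq\varepsilon^j\bar t^{-K}$ on $|t|\le t_0$.

**Proof.** For $|t|\le1$, use (13). Otherwise put $\beta=\max(|t|^{-1},\varepsilon|t|)$, so that $\varepsilon\le\beta\le|t|^{-\delta}$. We prove $|\langle P\rangle|\preceq\varepsilon^j\beta^l$ for all $j$ and $P\in\mathcal A_j$, by induction on $l$.

The case $l=0$ is (13). Rearranging (18) gives
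$$\langle P\rangle=z^{-1}\langle TP-\mathcal DP\rangle-\sum_iz^{i-1}\langle P_i\rangle+O(\varepsilon^{j+l+1}).$$
Here $TP-\mathcal DP\in\mathcal A_j$ and $|t|^{i-1}\varepsilon^{\max(1,i-1)}\le\beta$. The bound for $l$ therefore implies the bound for $l+1$. $\square$

### C.3 The Expansion

Fix $k$. For functions of $t$, write $f\equiv g$ if $|f-g|\preceq\varepsilon^{k+1}\bar t^{-K}$ on $|t|\le t_0$ for every $K$. This relation is preserved under multiplication by $z$. By Lemma C.3, $\langle P\rangle\equiv0$ for $P\in\mathcal A_{k+1}$.

Derivatives with $|\alpha|>k+1$ produce only terms of order above $k$. So, up to $\equiv$, (14) is a finite rule that does not depend on $K$ or $\eta$.

Each use of (14) or (15) replaces a monomial by terms that have either smaller degree in $(Z,\zeta)$ or higher order. Repeating these rules, and discarding orders above $k$, eliminates $Z$ and $\zeta$ in finitely many steps. We fix one order of elimination.

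Let $Q\in\mathcal O_0$ be a monomial of order $j\le k$. Since $\mathcal DQ=0$, applying the elimination to (18) gives
$$(\partial_z-z)\langle Q\rangle=\langle(T-z)Q\rangle\equiv\sum_iz^i\langle Q_i\rangle,\qquad Q_i\in\mathcal O_{j+1}.\tag{19}$$
Define a linear map $\mathcal I:\mathcal O_0\to\mathcal O_0[z]$ by downward induction on the order. It annihilates monomials of order above $k$. For $Q$ as in (19), set
$$(\mathcal IQ)(z)=Q+\sum_i\int_0^zy^i(\mathcal IQ_i)(y)\,dy.$$
We claim that
$$\langle Q\rangle\equiv e^{z^2/2}\,\mathbb E^*(\mathcal IQ)(z),\qquad Q\in\mathcal O_0.\tag{20}$$
This holds for monomials of order above $k$. If it holds for the $Q_i$, then the difference $d(t)$ of the two sides satisfies $d(0)=0$ and $d'+td\equiv0$. Hence
$$|d(t)|\preceq\varepsilon^{k+1}\int_0^{|t|}e^{(y^2-t^2)/2}(1+y)^{-K}dy\preceq\varepsilon^{k+1}|t|\,\bar t^{-K}.\tag{21}$$
This proves (20).

For $Q\in\mathcal O_1$, define $\kappa_l(Q)\in\mathcal O_1$ and $\Lambda_Q\in\mathcal O_1[x]$ by
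$$\sum_{i=0}^k\frac{(-z)^i}{i!}\mathcal I(Q^i)=1+\sum_{l\ge1}\kappa_l(Q)z^l,\qquad\Lambda_Q(x)=-\sum_{l\ge1}\kappa_l(Q)\mathrm{He}_{l-1}(x),\tag{22}$$
where $\mathrm{He}_l=(-1)^l\phi^{(l)}/\phi$.

**Lemma C.4.** Under (2), for every $Q\in\mathcal O_1$,
$$\|\mathcal F_{T-Q}-\Phi-\phi\,\mathbb E^*\Lambda_Q\|_\infty\preceq\varepsilon^{k+1}.$$

**Proof.** Conditioning on $\mathcal B$ changes probabilities by $O(\varepsilon^{k+1})$. By Taylor's formula and (13),
$$\mathbb E^*e^{z(T-Q)}=\sum_{i<M}\frac{(-z)^i}{i!}\langle Q^i\rangle+O\big((\varepsilon|t|)^M\big).$$
The Fourier–Stieltjes transform of the proposed approximation is $e^{z^2/2}\{1+\sum_lz^l\,\mathbb E^*\kappa_l(Q)\}$. Use (21) for $i=0$ and (20) for $i\ge1$. On $|t|\le t_0$, the two transforms then differ by
$$O\big(\varepsilon^{k+1}|t|\bar t^{-2}+(\varepsilon|t|)^M\big).$$
For large $M$, this range contributes $O(\varepsilon^{k+1})$ to the integral in Esseen's inequality.

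For $|t|>t_0$, integrate over $\zeta$ first. On $\mathcal B$ we have $U^2\ge u^2/2$, and (2) gives $u\ge\varepsilon^{1-\eta}$. Therefore
$$|\mathbb E^*e^{z(T-Q)}|\le e^{-t^2u^2/4}\le\exp(-\varepsilon^{-\eta}/4).\tag{23}$$
The transform of the approximation is $O(e^{-t^2/4})$. Esseen's inequality with cutoff $\varepsilon^{-k-1}$ completes the proof. $\square$

Take $Q=0$, and let $p_j$ be $\mathbb E^*$ of the part of $\Lambda_0$ of order $j$. With (13), this proves the first assertion of Theorem 3.1.

### C.4 The First Correction

Let $k=1$ and $V=1-U^2$, and take $P=1$ in the proof of Lemma C.2. Only multi-indices with $\sum_H\alpha_H|H|\le2$ contribute modulo $\mathcal A_2[z]$. By (12) and (16), their contributions to $\langle Z\rangle$ are as follows.

| Derivative | Contribution |
|---|---|
| once in $Y_1$ | $Vz+2\widehat cZz+V\widehat c(1+zT)$ |
| once in $Y_0$ | $\widehat c(-U^2-zZ+zVT)$ |
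| once in a pattern coloured $11$, summed | $-\frac12(\widehat a+2\widehat b)(1+zT)$ |
| twice in $Y_1$ | $-\frac12(\widehat a+\widehat b)z^2$ |

Also $\langle U\zeta\rangle=z\langle U^2\rangle$. In terms of order one, (14) and (15) replace $Z$ by $Vz$ and $T$ by $z$. Thus
$$\langle T-z\rangle\equiv\Big\langle\widehat c(2V-1)-\tfrac12\widehat a-\widehat b+\big(3\widehat cV-\widehat a-\tfrac32\widehat b\big)z^2\Big\rangle.$$
It follows that
$$\kappa_1(0)=\widehat c(2V-1)-\tfrac12\widehat a-\widehat b,\qquad\kappa_3(0)=\widehat cV-\tfrac13\widehat a-\tfrac12\widehat b,$$
and all other $\kappa_l(0)$ vanish. Substitution in (22) gives $\Lambda_0=\widehat p$.

For $|H|=3$, Lemma B.1(2) and (12) show that $\widehat R_H-\mathbb EY_H$ is $O(\varepsilon^2)$ in every $L^q$ on $\mathcal B$. Similarly, $U-u$ is $O(\varepsilon)$. Hence
$$\mathbb E^*\|\phi(\widehat p-p)\|_\infty^q\preceq\varepsilon^{2q}.\tag{24}$$
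We may therefore replace $\mathbb E^*\widehat p$ by $p$. This completes the proof of Theorem 3.1. $\square$

## D Proof of Theorem 3.2 and Corollaries 3.3–3.4

Part 1 of Theorem 3.2 follows from Theorem 3.1, (24) and Markov's inequality.

For part 2, let $Q\in\mathcal O_1$ and $Q'\in\mathcal O_j$, where $1\le j\le k$. The map $\mathcal I$ sends $\mathcal O_l$ into $\mathcal O_l[z]$, and $\mathcal IQ'-Q'\in\mathcal O_{j+1}[z]$. So (22) gives
$$\Lambda_{Q+Q'}-\Lambda_Q-Q'\in\mathcal O_{j+1}[x].\tag{25}$$
Fix $x$, and define
$$Q^{(0)}=0,\qquad Q^{(j)}=Q^{(j-1)}-\Lambda_{Q^{(j-1)}}(x),\qquad\widehat q_k(x)=Q^{(k)}.$$
By (25) and induction, $\Lambda_{Q^{(j)}}(x)\in\mathcal O_{j+1}$. Hence $\mathbb E^*\Lambda_{Q^{(k)}}(x)=O(\varepsilon^{k+1})$, and Lemma C.4 proves part 2. For $k=1$, the recursion gives $-\widehat p(x)$.

For Corollary 3.3, apply part 2 at $x$ and $-x$ and subtract. By (13), $\widehat q_k(\pm x)$ is $O(\varepsilon)$ in every $L^q$ on $\mathcal B$. The endpoints are therefore correctly ordered with probability $1-O(\varepsilon^{k+1})$. The length statement follows because $\Omega=1+O_p(\varepsilon)$.

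For Corollary 3.4, the upper bound in (2) holds for large $m$ because $\eta<1/2$. By (7),
$$\omega\varepsilon^{1-\eta}=(s/m)\varepsilon^{-\eta}\preceq sm^{-1+\eta/2},$$
which gives the lower bound. Also $\varepsilon\le s/(m\lambda)\preceq m^{-\eta}$.

In part 1, $m\asymp n$. In part 2, Proposition 2.1(2) forces $s\asymp1$, and (c) then gives $m\asymp n$. In parts 2 and 3, Proposition 2.1 gives $\sigma^2\asymp s^2/m$. Thus $\lambda/\sigma\to0$ and $\varepsilon\asymp m^{-1/2}$. $\square$

## E Proof of Theorem 3.5

Set $\varepsilon=m^{-1/2}$ and $\gamma=\omega/\varepsilon$. Then (7) still holds. Apart from (7), the proofs of Theorems 3.1–3.2 and Corollary 3.3 used the definition of $\varepsilon$ only to establish (9). It suffices to prove (9) for the new value.

Given $X$ and $|A|$, the signs $\varsigma_{ij}$ are independent with mean $1-2s$, and
$$\psi_{ijl}=\tfrac12h_{ijl}\{\varsigma_{ij}\varsigma_{il}\varsigma_{jl}-(1-2s)^3\}.$$
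Averaging over the two signs at node $l$ gives
$$\tfrac12\beta h_{ijl}\{\varsigma_{ij}-(1-2s)\},\qquad\beta=(1-2s)^2.\tag{26}$$
Hence $g_1=0$. By Cauchy–Schwarz, $\mathbb Eg_2^2\ge\beta^2s(1-s)(\mathbb Eh_\tau)^2/\rho$. Also $w(1-w)\ge s/2$. From (6),
$$\Sigma^2\succeq sN(1+\beta^2n\rho^2).\tag{27}$$
If $s\le1/4$, then $D^2/\Sigma^2\preceq D/(sN)\le1/m$. Otherwise $D^2/\Sigma^2\preceq(1+n^2\rho^4)/N\preceq1/m$. In both cases, $D\preceq\varepsilon\Sigma$.

Call a sequence of triples *pair-connected* if it is connected through shared pairs of nodes. Order such a sequence so that each triple shares a pair with an earlier one. Each later triple adds at most one node, and each added node brings two new pairs. So a sequence of length $r$ on $v$ nodes covers at least $2v-3$ pairs, and
$$v\le r+2,\qquad n^v\rho^{2v-3}\preceq N(n\rho^2)^{v-3}.\tag{28}$$

We claim that every pair-connected sequence satisfies $n^v|\mathbb E(\prod_jf_j\mid X)|\preceq\Sigma^r\varepsilon^{r-2}$. There are four cases.

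- If some position has colour 0, the left side is $O(\gamma ND^{r-1})$, and $\gamma N=\Sigma/\varepsilon$.
- If all colours are 1 and $r=1$, it is zero.
- If all colours are 1, $r\ge2$ and $v\le r+1$, it is $O(sND^{r-2})$ by (3).
- If all colours are 1, $r\ge2$ and $v=r+2$, take two leaves of a spanning tree for the shared-pair relation. Either can be placed last in the ordering, so each has a node in no other triple. Applying (26) at both nodes gives $O(s\beta^2N(n\rho^2)^{r-1})$.

In each case the claim follows from (27) and $D\preceq\varepsilon\Sigma$.

Now split any connected sequence into its $d$ maximal pair-connected classes. They are independent given $X$, and their node counts satisfy $v\le\sum_iv_i-(d-1)$. The left side of (9) is therefore $O(n^{-(d-1)}\Sigma^r\varepsilon^{r-2d})$. By (7), this proves (9).

For the last assertion, take $\lambda=0$. Let $H_l$ be the pattern coloured $11$ whose triples share $l$ nodes. Lemma B.1(2) gives
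$$\widehat S_n^2/\sigma^2=\sum_{l=1}^3l\,\mathbb EY_{H_l}+o_p(1).$$
These three means are nonnegative and sum to one, and the first is zero. So the ratio is at least $2-o_p(1)$. Finally, $(\widehat w-w)/\sigma=Y_1+o_p(1)$ and $\mathbb EY_1^2=1$. Fatou's lemma gives the claim. $\square$

## F Proof of Theorem 3.6

By Proposition 2.1, $\varepsilon^2\preceq L^2/(sND)\preceq n^{-8\delta}$. We may assume that $n$ is large, so that $\varepsilon$ is small. The only remaining use of the lower bound in (2) was in (23).

Put $t_1=n^{-\eta}\Sigma/D$. By Esseen's inequality with cutoff $t_1$, it suffices to show that, for $Q\in\mathcal O_1$ and every $K$,
$$|\mathbb E^*e^{\mathrm it(T-Q)}|\preceq n^{-K},\qquad t_0\le|t|\le t_1.\tag{29}$$
Write $W=\widetilde O(y)$ if $\|W\|_q\preceq n^\nu y$ for all fixed $q\ge1$ and $\nu>0$.

**Step 1: isolating fair signs.** Put $\theta=t/\Sigma$ and $\pi=n^{2\delta}/(\theta^2ND)$. We have $|\theta|\ge\varepsilon^\delta/L\succeq n^{-\delta/2}/L$ and $|\theta|D\le n^{-\eta}$. Therefore
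$$\pi\preceq sn^{-5\delta},\qquad\pi N/D\ge n^{2\eta}.\tag{30}$$
Declare each pair *free* independently with probability $\pi$. Give each free pair $e$ an independent fair sign $\varsigma_e$. Give every other pair a negative sign with probability $(sG-\pi/2)/(1-\pi)$, which lies in $[0,1]$ by (R) and (30). This reproduces the model.

Let $\mathcal C$ be generated by everything except the fair signs. Let $A'$ be $A$ with the free entries set to zero, and put $Y^\circ=\mathbb E(Y\mid\mathcal C)$. Since $h^+_{ijl}=(h_{ijl}+A_{ij}A_{il}A_{jl})/2$,
$$\Sigma(Y_1-Y_1^\circ)=\sum_{e\text{ free}}\ell_e\varsigma_e+S',\qquad\ell_{ij}=\tfrac12|A_{ij}|\sum_{l\ne i,j}A'_{il}A'_{jl}.$$
Here $S'$ collects the triangles with at least two free edges. Let $W_3$ be their number. They give distinct monomials in the fair signs, so $\mathbb E(S'^2\mid\mathcal C)\le W_3$.

**Step 2: the coefficients.** Let $d_e$ count the triangles containing $e$, so that $|\ell_e|\le d_e$. Put $W_1=\sum_{e\text{ free}}\ell_e^2$ and $W_2=\sum_{e\text{ free}}d_e^2$. Under (R), both $\mathbb E(A'_{ij}\mid X)$ and $\mathbb E(A_{ij}'^2\mid X)$ are at least a constant times $\rho$. Expanding the squares gives $\mathbb E(W_1\mid X)\succeq\pi ND$.

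Each summand of $W_1$ or $W_2$ involves two triples sharing a free pair. Given $X$, only pair-connected sequences contribute to cumulants. A product of moments on $v$ nodes is $O(\pi\rho^{2v-3})$ for $W_1$ and $W_2$, and $O(\pi^2\rho^{2v-3})$ for $W_3$. By (28), the $j$th conditional cumulants are $O(\pi ND^{2j-1})$ and $O(\pi^2ND^{j-1})$, respectively.

By (30), $W_1-\mathbb E(W_1\mid X)=\widetilde O(n^{-\eta}\pi ND)$. Also
$$W_2=\widetilde O(\pi ND),\qquad\theta^2W_3=\widetilde O\big(\theta^2(\pi^2N+D)\big)=\widetilde O(n^{-3\delta}).$$
Each $d_e$ is stochastically dominated by a binomial variable with parameters $n$ and $\rho^2$, so $\max_ed_e=\widetilde O(D)$. Hence, outside an event in $\mathcal C$ of probability $O(n^{-K})$ for every $K$,
$$\theta^2W_1\ge n^{\delta},\qquad\max_e|\theta\ell_e|\le1.\tag{31}$$

**Step 3: linearization.** Define
$$L^*=\max_i\sum_{\tau\ni i}(|\psi_\tau|+\gamma h_\tau)+\max_ed_e.$$
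Expanding powers of each sum and applying (4) repeatedly gives $L^*=\widetilde O(L)$.

Flipping $\varsigma_e$ changes $Y_H$ by $O(\varepsilon^{r_0}\Sigma^{-r}d_e(L^*)^{r-1})$. To see this, telescope the product (8), and sum the other factors along a spanning tree rooted at the changed factor. Lemma H.2, applied given $\mathcal C$, now yields
$$Y_H-Y_H^\circ=\widetilde O\big(\varepsilon^{|H|-1}n^\delta/|t|\big),\qquad\theta S'=\widetilde O(n^{-\delta}).\tag{32}$$
Note that $n^\delta/|t|\preceq n^{2\delta}\varepsilon\preceq n^{-2\delta}$.

The function $\mathcal T(Y)=\chi(Y_0)\chi(\Omega^2)(T-Q)$ equals $T-Q$ on $\mathcal B$ and has polynomially bounded derivatives. By (17), $\nabla_1(T-Q)-1\in\mathcal A_1$. Thus $\partial_1\mathcal T(Y)=1+\widetilde O(\varepsilon)$, and (32) gives $\partial_1\mathcal T(Y^\circ)=1+\widetilde O(n^{-2\delta})$.

Expand $\mathcal T$ about $Y^\circ$ to sufficiently high order, using $|t|\preceq n^3$. By (32),
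$$t\mathcal T(Y)=t\mathcal T(Y^\circ)+\theta\sum_{e\text{ free}}\ell_e\varsigma_e+\Xi+\widetilde O(n^{-K-1}).$$
Here $\Xi=\widetilde O(n^{-\delta})$ is a polynomial of bounded degree in the fair signs, with $\mathcal C$-measurable coefficients.

**Step 4: averaging over the fair signs.** Replace $e^{\mathrm i\Xi}$ by a Taylor polynomial $\Pi$, with error $O(n^{-K})$ in $L^1$. Then $\Pi$ has bounded degree in the signs and $\mathbb E|\Pi|^2\preceq1$. The event where (31) fails contributes $O(n^{-K})$, by Cauchy–Schwarz.

By Parseval's identity, the absolute values of the multilinear coefficients of $\Pi$ sum to at most $n^C\,\mathbb E(|\Pi|^2\mid\mathcal C)^{1/2}$. On (31), each set $I$ of free pairs satisfies
$$\Big|\mathbb E\Big[e^{\mathrm i\theta\sum_e\ell_e\varsigma_e}\prod_{e\in I}\varsigma_e\ \Big|\ \mathcal C\Big]\Big|\le\prod_{e\text{ free},\,e\notin I}|\cos\theta\ell_e|\le e^{|I|/2}e^{-n^\delta/2}.$$
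Summing over the monomials of $\Pi$ proves (29). $\square$

## G Proof of Proposition 3.7

We use a contamination argument in the manner of Bahadur and Savage (1956). Mark each node independently with probability $\pi=\alpha/n$, and give every edge at a marked node a fresh fair sign. The mark can be encoded in the latent variable. The result is therefore a signed graphon model with the same unsigned law, at total variation distance at most $\alpha$ from the original.

Its parameter satisfies $w'-1/2=(1-\pi)^3(w-1/2)$, so $|w'-w|\ge\pi|w-1/2|$. Under the original model, $I$ contains $w$ with probability at least $1-\alpha$ and $w'$ with probability at least $1-2\alpha$. It contains both with probability at least $1-3\alpha$. $\square$

## H Technical Lemmas

We use the following elementary facts about joint cumulants; see Janson (1988). They are multilinear, and they vanish when the variables split into two independent nonempty groups. A joint cumulant is a fixed linear combination, over set partitions, of products of moments. Conversely, a moment is the sum over set partitions of products of cumulants.

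**Lemma H.1** (Esseen's inequality; Petrov, 1975, Chapter V). Let $\mathcal F$ be a distribution function. Let $\mathcal G$ have bounded variation and a bounded derivative, with $\mathcal G(-\infty)=0$ and $\mathcal G(\infty)=1$. If $f$ and $g$ are their Fourier–Stieltjes transforms, then for every $t_1>0$,
$$\|\mathcal F-\mathcal G\|_\infty\le C\int_{-t_1}^{t_1}\frac{|f(t)-g(t)|}{|t|}\,dt+\frac{C\|\mathcal G'\|_\infty}{t_1},$$
where $C$ is an absolute constant.

**Lemma H.2** (Poincaré and Bonami inequalities; O'Donnell, 2014, Chapters 2 and 9). Let $P$ be a real polynomial of degree at most $d$ in independent fair signs. Let $P^{(e)}$ be its value after flipping sign $e$. Then
$$\operatorname{var}P\le\frac14\sum_e\mathbb E(P-P^{(e)})^2,\qquad\|P\|_q\le(q-1)^{d/2}\|P\|_2\quad(q\ge2).$$
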